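# The Exact Rényi Differential Privacy of the Shuffle Model at All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly the worst-case Rényi differential privacy (RDP) of the shuffle model when the number of clients is large enough. For every $\epsilon_0>0$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all real orders $\lambda>1$. Among all discrete $\epsilon_0$-LDP randomizers and all neighboring datasets, the largest Rényi divergence is attained by a mixture of binary and ternary randomized response, with all unchanged clients holding the same input. The result is an identity at finite $n$, and $n_0$ does not depend on $\lambda$. If $\epsilon_0\le\ln2$, binary randomized response is the worst case at every order. If $\epsilon_0>\ln2$, ternary randomized response is the worst case up to orders linear in $n$, and binary randomized response is the worst case beyond a larger linear threshold.

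## 1 Introduction

In the shuffle model [CSU+19, EFM+19], each of $n$ clients applies an $\epsilon_0$-locally differentially private (LDP) randomizer to its data, and the server sees the reports in random order. Anonymity makes the output far more private than any single report. Learning algorithms run such a step many times, so its privacy is usually recorded through Rényi differential privacy [Mir17], which adds up under composition. Any slack in the bound for one step is paid in every round.

Girgis, Data, Diggavi, Suresh and Kairouz [GDD+21] bounded the RDP of this model for arbitrary discrete randomizers. Their main theorem gives roughly $\lambda(e^{\epsilon_0}-1)^2/n$ at small integer orders $\lambda$. Their lower bound, obtained from binary randomized response, is smaller by a factor of order $e^{\epsilon_0}$. They expected the lower bound to be tight and left the gap open. Feldman, McMillan and Talwar [FMT23] later found the correct order of magnitude for $\lambda=O(n/(\epsilon_0e^{\epsilon_0}))$. Their bound loses a constant factor and does not identify a worst case. We address the remaining question:

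> *What is the exact RDP of the shuffle model, and which randomizer and datasets attain it?*

We answer it at all orders simultaneously, for every $n\ge n_0(\epsilon_0)$. The answer is the maximum of an explicit multinomial expectation over one parameter $\theta\in[0,1]$ (Theorem 1). We also identify the maximizing $\theta$, except when $\epsilon_0>\ln 2$ and $\lambda/n$ lies in a bounded window (Theorem 2). The threshold $n_0$ is not explicit in general, and we make no claim for smaller $n$.

The main difficulty is that the unchanged clients may hold different inputs, so that output probabilities are permanents. An exact result cannot afford any fixed error in simplifying them, however small. Our proof has two ingredients.

- We prove two *exchange inequalities* that bound the shuffled divergence by a functional of a sum of independent vectors. Both are equalities when the unchanged clients agree, and their loss is proportional to the amount of disagreement.
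- We show that departing from the extremal configuration lowers this functional by more than the exchange loses. This takes a second-order expansion at low orders, a quantitative Jensen gap at orders proportional to $n$, and a counting argument at high orders.

### Related Work

**Amplification by shuffling.** General upper bounds come from the privacy blanket [BBGN19] and from the clone reduction [FMT21, FMT23]; see also [WPL+24, SCW25]. RDP bounds are given in [GDD+21, FMT21, FMT23, CCG24]. The errata of [FMT23] leave their stronger clone bound as a conjecture for general randomizers. Even that bound is larger than the exact value (Remark 2). The clone bounds also cover adaptively chosen randomizers, which we do not consider.

**Worst-case datasets.** Lower bounds from datasets in which the unchanged clients agree, including bounds from $k$-ary randomized response, appear in [GDD+21, FMT23, SCW25]. Takagi and Liew [TL26] give a condition on a fixed randomizer under which such a lower bound matches the blanket bound asymptotically. For a fixed binary-input randomizer, Shvets [Shv26a] shows that the limiting Fisher information is largest at a constant dataset, and notes that this does not determine the maximizer at finite $n$. A binary randomized-response envelope for the homogeneous experiment is given in [Shv26b], together with a three-client counterexample to its extension to arbitrary neighbors.

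**Techniques.** Lemma 1 is the known reduction to extremal randomizers [KOV14, YB18], as used in [FMT23]. The linear likelihood ratio for identical clients is used in [BBGN19, GDD+21]. Exchanging the distinguished client with a random one goes back to [EFM+19, BKM+20], and Lemma 2 also uses the blanket idea of extracting a common component. What is new in Lemmas 2 and 3 is the rule for choosing the exchanged client, which makes the loss vanish with the disagreement. We also use Stein's leave-one-out argument and the method of types.

### Paper Organization

Section 2 formulates the problem and Section 3 states the results. Section 4 proves the exchange inequalities. Sections 5, 6 and 7 treat low, intermediate and high orders. Section 8 lists open problems.

## 2 Preliminaries and Problem Formulation

### 2.1 Privacy Definitions

Fix $\epsilon_0>0$ and put $K=e^{\epsilon_0}$. A randomizer $\mathcal R$ with countable range is $\epsilon_0$-LDP if $\Pr[\mathcal R(d)=z]\le K\Pr[\mathcal R(d')=z]$ for all $d,d',z$. For $\lambda>1$, let
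$$\varphi(u,v)=u^\lambda v^{1-\lambda},\qquad \Phi(P,Q)=\sum_z\varphi(P(z),Q(z)).$$
The Rényi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\Phi(P,Q)$. The function $\varphi$ is convex and homogeneous of degree one. Hence $\Phi$ is jointly convex and does not increase under post-processing.

### 2.2 Problem Formulation

The shuffled mechanism $\mathcal M_{\mathcal R}$ applies $\mathcal R$ independently to the $n$ entries of a dataset and releases the histogram of the reports. We study
$$\epsilon_n(\lambda)=\sup_{\mathcal R}\ \sup_{\mathcal D\sim\mathcal D'}D_\lambda\big(\mathcal M_{\mathcal R}(\mathcal D)\,\|\,\mathcal M_{\mathcal R}(\mathcal D')\big),$$
where $\mathcal R$ is $\epsilon_0$-LDP and $\mathcal D,\mathcal D'$ differ in one entry. This is the quantity bounded in [GDD+21].

An *instance* consists of the two report laws $a,b$ of the changed client and the *background* $p_1,\dots,p_{n-1}$, the report laws of the other clients. Any two of these laws are pointwise within a factor $K$. We write $M=M(a,b;p_1,\dots,p_{n-1})$ for $\Phi$ of the two histogram laws, and use this notation for arbitrary backgrounds too.

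Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\mu[f]=\int f\,d\mu$. The positive constants $c,C$, and those in $O(\cdot)$, may change between occurrences. Unless stated otherwise, they depend only on $K$. In particular, they do not depend on $n$, $\lambda$ or the alphabet.

## 3 Main Results

### 3.1 The Exact RDP

For $\theta\in[0,1]$, put $\theta_3=\theta/(K+2)$ and $\theta_2=(1-\theta)/(K+1)$. Let $\mathcal R_\theta$ be the following $\epsilon_0$-LDP randomizer.

| input | output 1 | output 2 | output 3 | output 4 |
|---|---|---|---|---|
| $d$ | $K\theta_3$ | $K\theta_2$ | $\theta_2+\theta_3$ | $\theta_3$ |
| $d'$ | $\theta_3$ | $\theta_2$ | $K(\theta_2+\theta_3)$ | $\theta_3$ |
| $d^*$ | $\theta_3$ | $K\theta_2$ | $\theta_2+\theta_3$ | $K\theta_3$ |

It runs ternary randomized response with probability $\theta$. Otherwise it runs binary randomized response, treating $d^*$ as $d$. Let $\epsilon_{n,\theta}(\lambda)$ be the divergence between its shuffled outputs on $(d^*,\dots,d^*,d)$ and $(d^*,\dots,d^*,d')$. By (3) below,
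$$\epsilon_{n,\theta}(\lambda)=\frac1{\lambda-1}\log\mathbb E\left[\frac{(Kh_1+h_2+h_3+h_4/K)^\lambda}{n\,(h_1+h_2/K+Kh_3+h_4/K)^{\lambda-1}}\right],\tag{1}$$
where $(h_1,\dots,h_4)$ is multinomial with $n$ trials and probabilities given by the last row.

**Theorem 1 (Exact RDP).** *For every $\epsilon_0>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all real $\lambda>1$,*
$$\epsilon_n(\lambda)=\max_{0\le\theta\le1}\epsilon_{n,\theta}(\lambda).$$

**Theorem 2 (The Worst Randomizer).** *The threshold $n_0$ can be chosen so that the following hold for $n\ge n_0$.*

1. *If $\epsilon_0\le\ln2$, then $\theta=0$ is optimal for every $\lambda>1$. That is,*
$$\epsilon_n(\lambda)=\frac1{\lambda-1}\log\mathbb E_{k\sim\mathrm{Bin}(n,\frac1{K+1})}\left[\Big(\frac{Kk+(n-k)/K}{n}\Big)^{1-\lambda}\right].$$
2. *If $\epsilon_0>\ln2$, there are constants $0<t_0<T$ depending only on $\epsilon_0$ such that $\theta=1$ is optimal for $\lambda\le t_0n$ and $\theta=0$ is optimal for $\lambda\ge Tn$.*

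*Moreover, there is an absolute constant $c_0$ with the following property for all $K\ge3$. We have $\epsilon_n(\lambda)=\epsilon_{n,1}(\lambda)$ whenever $n\ge K^{c_0}\lambda$. We have $\epsilon_n(\lambda)=\epsilon_{n,0}(\lambda)$ whenever $n\ge K^{c_0}$ and $\lambda\ge K^{c_0}n$.*

The last statement allows $\epsilon_0$ to grow like a small multiple of $\ln n$. Expanding the exact value gives the following.

**Corollary 1.** *Let $n\ge n_0$ and $\lambda\le t_0n$, for a suitable $t_0=t_0(\epsilon_0)>0$. Then*
$$\epsilon_n(\lambda)=\frac{\lambda F}{2n}+\frac{\lambda H}{n^2}+O\Big(\frac{\lambda^3}{n^3}+\frac{\lambda^2}{n^{5/2}}\Big).$$
*For $K\le2$, $F=\frac{(K-1)^2}K$ and $H=\frac{4\lambda+1}{12}F^2$. For $K>2$, $F=\frac{2(K-1)^2}{K+2}$ and $H=\frac{(K-1)^4(K+1)}{K(K+2)^2}-\frac{(K-1)^3}{2(K+2)}$.*

**Remark 1 (The earlier lower bound).** The lower bound of [GDD+21] uses the datasets of $\epsilon_{n,0}$ in the opposite order. By Lemma 5, its expansion has $F=(K-1)^2/K$ and $H=\frac{5-4\lambda}{12}F^2$. For fixed $\lambda$ and large $n$ it is therefore never exact, and its leading term is correct precisely when $\epsilon_0\le\ln2$.

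**Remark 2 (The earlier upper bounds).** For fixed $\lambda$, the coefficient of $\lambda/(2n)$ in [GDD+21, Theorem 1] is $2(K-1)^2$. The corresponding $\chi^2$ coefficient is $4K(K-1)^2/(K+1)^2$ for the clone pair of [FMT21], and $2(K-1)^2/(K+1)$ for the conjectured pair of [FMT23]. All three exceed $F$.

### 3.2 Proof Outline of Theorems 1 and 2

We split the orders into three ranges. In each statement, $n$ is sufficiently large in terms of $K$ and the named constants.

**Theorem 3 (Low Orders).** *There is a $t_0>0$ such that, for $1<\lambda\le t_0n$, $\epsilon_n(\lambda)$ equals $\epsilon_{n,0}(\lambda)$ if $K\le2$ and $\epsilon_{n,1}(\lambda)$ if $K>2$.*

**Theorem 4 (Intermediate Orders).** *Fix any $0<t_0<T$. For $t_0n\le\lambda\le Tn$, we have $\epsilon_n(\lambda)=\max_\theta\epsilon_{n,\theta}(\lambda)$. If $K\le2$, the maximum is attained at $\theta=0$.*

**Theorem 5 (High Orders).** *There is a $T$ such that $\epsilon_n(\lambda)=\epsilon_{n,0}(\lambda)$ for $\lambda\ge Tn$.*

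Take $t_0$ from Theorem 3 and $T>t_0$ from Theorem 5, and apply Theorem 4 with these values. This proves Theorems 1 and 2, apart from the polynomial thresholds, which we check at the ends of Sections 5 and 7. Only upper bounds need proof, since each $\mathcal R_\theta$ is admissible.

## 4 Reduction to Sums of Independent Vectors

### 4.1 Extremal Instances

**Lemma 1** ([KOV14, YB18]). *It suffices to consider instances on a finite alphabet for which there is a positive function $m$ such that each of $a(z),b(z),p_1(z),\dots,p_{n-1}(z)$ lies in $\{m(z),Km(z)\}$.*

*Proof.* Let $m_0(z)$ be the minimum of these $n+1$ numbers. Their vector lies in $m_0(z)[1,K]^{n+1}$, so it equals $m_0(z)\sum_\kappa c_z(\kappa)\kappa$ for a probability vector $c_z$ on $\{1,K\}^{n+1}$. Use the vertices $\kappa$ as new outputs. Put $m(\kappa)=\sum_zm_0(z)c_z(\kappa)$, and let the $i$th law give $\kappa$ the mass $m(\kappa)\kappa_i$. Discard outputs of zero mass. Mapping $\kappa$ to $z$ with probability $m_0(z)c_z(\kappa)/m(\kappa)$ recovers all the original laws, so $M$ has not decreased. ∎

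From now on all instances have this form. Put $A=\{a>b\}$ and $B=\{a<b\}$. Since $a$ and $b$ have equal mass, $m(A)=m(B)$.

Given positive laws $q_0,\dots,q_{n-1}$, draw independent $z_i\sim q_i$. We call $(U_i,V_i)=(a(z_i),b(z_i))/q_i(z_i)$ the $i$th *slot*. It has mean $(1,1)$. With $\bar U,\bar V$ the averages over the $n$ slots, define
$$G(q_0,\dots,q_{n-1})=\mathbb E\,\varphi(\bar U,\bar V)\ge1.\tag{2}$$
This depends only on the laws $\mu_i$ of the slots. We also write it as $G(\mu_0,\dots,\mu_{n-1})$, or as $G(\mu)$ when all these laws equal $\mu$.

The measure $\bar U\prod_iq_i(z_i)$ is the law of the vector obtained by redrawing a uniformly random coordinate from $a$. The same holds for $\bar V$ and $b$, and $G$ is $\Phi$ of these two laws. If all $q_i$ equal $p$, both laws are exchangeable and the histogram is sufficient. Hence
$$M(a,b;p,\dots,p)=G(p,\dots,p).\tag{3}$$

If $q_i$ is one of the laws of the instance, its slot takes values among the seven points
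$$(1,1),\ (K,1),\ (1/K,1),\ (1,K),\ (1,1/K),\ (K,K),\ (1/K,1/K).$$
Let $\mathcal P$ be the polytope of laws on these points with mean $(1,1)$. The last six points lie in opposite pairs on three lines through $(1,1)$. The minimal sets whose convex hull contains $(1,1)$ are thus the point itself, three pairs and two triples. These give the six vertices of $\mathcal P$, listed here with $F(\mu)=\mu[(U-V)^2]$.

| vertex | atoms | relative masses | $F$ |
|---|---|---|---|
| $\mu_{\rm bin}$ | $(1,1/K),(1,K)$ | $K:1$ | $(K-1)^2/K$ |
| $\mu_{\rm rev}$ | $(1/K,1),(K,1)$ | $K:1$ | $(K-1)^2/K$ |
| $\mu_{\rm ter}$ | $(K,1),(1,K),(1/K,1/K)$ | $1:1:K$ | $2(K-1)^2/(K+2)$ |
| $\mu_{\rm anti}$ | $(1,1/K),(1/K,1),(K,K)$ | $K:K:1$ | $2(K-1)^2/(K(2K+1))$ |
| $\mu_{\rm diag}$ | $(1/K,1/K),(K,K)$ | $K:1$ | $0$ |
| $\mu_{\rm triv}$ | $(1,1)$ | $1$ | $0$ |

By (3), $(\lambda-1)\epsilon_{n,\theta}(\lambda)=\log G\big((1-\theta)\mu_{\rm bin}+\theta\mu_{\rm ter}\big)$, which is (1).

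### 4.2 Two Exchange Inequalities

**Lemma 2 (First Exchange).** *Let $\rho$ be a positive law and $0<\tau_0<1$, with $\tau_0\rho<p_i$ for all $i$. Put $p_i^\tau=(p_i-\tau\rho)/(1-\tau)$. Then*
$$M\le\int_0^{\tau_0}n(1-\tau)^{n-1}G(\rho,p_1^\tau,\dots,p_{n-1}^\tau)\,d\tau+(1-\tau_0)^nM(a,b;p_1^{\tau_0},\dots,p_{n-1}^{\tau_0}).$$

*Proof.* Identify a law with a linear form having one variable per output. The histogram law of independent reports is then the product of their forms. With $q_0=\rho$ and $q_i=p_i^\tau$, the product rule gives
$$-\frac d{d\tau}\Big[(1-\tau)\prod_{i\ge1}(p_i-\tau\rho)\Big]=n(1-\tau)^{n-1}\cdot\frac1n\sum_{i=0}^{n-1}\prod_{j\ne i}q_j.$$
Integrate over $[0,\tau_0]$ and multiply by $a$, or by $b$. This writes the two histogram laws as mixtures with the same weights. The components indexed by $\tau$ are the histograms of the two vectors described after (2). Joint convexity and post-processing finish the proof. ∎

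The second inequality has no remainder term and allows dependence between slots. Let $\pi$ be a positive law of $(z_1,\dots,z_{n-1})$ whose histogram is distributed as that of the background reports. Let $\pi_i(\cdot\mid z)$ be the conditional law of $z_i$ given the other coordinates. Independently draw $z_0$ from a positive law $\rho$, and set $\pi_0(\cdot\mid z)=\rho$. Define
$$(U_i,V_i)=\frac{(a(z_i),b(z_i))}{\pi_i(z_i\mid z)},\qquad Z(z_1,\dots,z_{n-1})=1+\sum_{i\ge1}\frac{\rho(z_i)}{\pi_i(z_i\mid z)}.$$
Let $Z_0=Z(z_1,\dots,z_{n-1})$. For $i\ge1$, let $Z_i$ be the value of $Z$ after $z_i$ is replaced by $z_0$.

**Lemma 3 (Second Exchange).** *We have $M\le\mathbb E\,\varphi\big(\sum_iU_i/Z_i,\ \sum_iV_i/Z_i\big)$.*

*Proof.* Draw $y_0\sim a$ and $y=(y_1,\dots,y_{n-1})\sim\pi$. Choose $I=0$ with probability $1/Z(y)$, and $I=i\ge1$ with probability $\rho(y_i)/(\pi_i(y_i\mid y)Z(y))$. Exchange $y_0$ and $y_I$, and call the result $z$. For $i\ge1$, the probability of obtaining $z$ with $I=i$ is
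$$a(z_i)\,\pi(z_{-i})\,\pi_i(z_0\mid z)\,\frac{\rho(z_0)}{\pi_i(z_0\mid z)Z_i}=\rho(z_0)\,\pi(z_1,\dots,z_{n-1})\,\frac{U_i}{Z_i},$$
where $\pi(z_{-i})$ is the marginal probability of the other background coordinates. The right side is also correct for $i=0$. The same calculation applies to $b$. The exchange preserves the histogram, so the claim follows by post-processing. ∎

## 5 Proof of Theorem 3 – Low Orders

In this section $\lambda\le t_0n$ with $t_0\le1$. Put
$$\Lambda=\frac{\lambda(\lambda-1)}n,\qquad\sigma=\frac\lambda n+\frac1{\sqrt n}.$$

### 5.1 Expansion of $G$

Write $x=U-1$ and $y=V-1$. For a slot law $\mu$, let $c_{xx}=\mu[x^2]$, $c_{xy}=\mu[xy]$ and $c_{yy}=\mu[y^2]$. Define $w(x,y)=\frac16(x-y)^2\big((\lambda-2)x-(\lambda+1)y\big)$ and
$$H(\mu)=-\tfrac\lambda2F(\mu)(c_{xx}-c_{yy})+\tfrac34c_{xx}^2-c_{xx}c_{xy}+\tfrac14c_{yy}^2+\mu[w].$$
The derivative of $H$ at $\mu$ in a direction $\eta$ is $\eta[h_\mu]$, where
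$$h_\mu=\big((\tfrac32-\lambda)c_{xx}+(\lambda-1)c_{xy}\big)x^2+\big((\lambda-1)c_{xx}-\lambda c_{yy}\big)xy+\big((\lambda+\tfrac12)c_{yy}-\lambda c_{xy}\big)y^2+w.$$

Let $S_i$ be $(\bar U,\bar V)$ with slot $i$ reset to $(1,1)$. Let $\Psi_i(x,y)$ be the function $\mathbb E\varphi(S_i+(x,y)/n)$ minus its first-order Taylor polynomial at $0$.

**Lemma 4 (One Slot).** *Suppose the slots are independent, have mean $(1,1)$, and lie in $[1/(2K),2K]^2$. Let $\bar\mu$ be the average of their laws. For $(1+x,1+y)$ in the same square,*
$$\Psi_i=\frac{\Lambda G}n\Big[\frac{(x-y)^2}2+\frac{h_{\bar\mu}(x,y)}n+O\Big(\frac{\sigma\lambda}n\Big)\Big],\qquad\nabla\Psi_i=\frac{\Lambda G}n\big[(x-y)(1,-1)+O(\sigma)\big].$$

*Proof.* Write $S_i=(u,v)=(1,1)+X$. Let $\mathbb E^\varphi$ denote expectation under the law reweighted by $\varphi(S_i)$, and let $\Sigma$ be the covariance matrix of $\bar\mu$. Within distance $O(1/n)$ of $S_i$, the $k$th derivatives of $\varphi$ are $O(\lambda^k\varphi(S_i))$ for $k\le2$.

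For a function $g$ with Lipschitz gradient,
$$\mathbb E^\varphi[Xg(X)]=\frac\Sigma n\,\mathbb E^\varphi[\nabla g+g\nabla\log\varphi]+O(n^{-2})\,\mathbb E^\varphi\sup\big(\lambda^2|g|+\lambda|\nabla g|+|\nabla^2g|\big),\tag{4}$$
where the supremum is over points within $O(1/n)$ of $X$. To see this, write $X=\frac1n\sum_{j\ne i}(x_j,y_j)$. In the $j$th term, expand $g\varphi$ around the point with slot $j$ reset. The constant term vanishes by independence, and the linear term gives the covariance of slot $j$. Moving the gradient back to $X$ and restoring slot $i$ in $\Sigma$ are both covered by the error term.

We have $\nabla\log\varphi=(\lambda,1-\lambda)+O(\lambda|X|)$. Taking $g$ to be a coordinate of $X$ in (4) gives
$$\mathbb E^\varphi XX^\top=\frac\Sigma n+O\Big(\frac\lambda n\Big)\Big(\mathbb E^\varphi|X|+\frac1n\Big).$$
By Cauchy–Schwarz, $\mathbb E^\varphi|X|^2=O(\sigma^2)$. Taking also $g=1$ and $g=X_k|X_k|$, we obtain, with errors $O(\sigma\lambda/n)$,
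$$\mathbb E^\varphi X\approx\frac{\Sigma\,(\lambda,1-\lambda)^\top}n,\qquad\mathbb E^\varphi XX^\top\approx\frac\Sigma n,\qquad\mathbb E^\varphi|X|^3\approx0.$$
With the same errors, Taylor expansion now gives
$$\mathbb E^\varphi u^{-2}\approx1+\frac{(3-2\lambda)c_{xx}+2(\lambda-1)c_{xy}}n,\qquad\mathbb E^\varphi v^{-2}\approx1+\frac{(2\lambda+1)c_{yy}-2\lambda c_{xy}}n,$$
$$\mathbb E^\varphi(uv)^{-1}\approx1-\frac{(\lambda-1)c_{xx}-\lambda c_{yy}}n.$$

The second derivative in $s$ of $\varphi(S_i+s(x,y)/n)$ is
$$\frac\Lambda n\varphi(S_i)\Big(\frac xu-\frac yv\Big)^2\Big(1+\frac{sx}{nu}\Big)^{\lambda-2}\Big(1+\frac{sy}{nv}\Big)^{-\lambda-1}.$$
Its integral against $(1-s)\,ds$ over $[0,1]$ is
$$\frac\Lambda n\varphi(S_i)\Big[\frac12\Big(\frac xu-\frac yv\Big)^2+\frac{w(x,y)}n+O\Big(\frac\lambda n|X|+\frac{\lambda^2}{n^2}\Big)\Big].$$
Taking expectations proves the first formula with $\mathbb E\varphi(S_i)$ in place of $G$. Slot $i$ has mean $(1,1)$, so these two quantities have ratio $1+O(\lambda^2/n^2)$.

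For the gradient, the Hessian of $\varphi(S_i+(x,y)/n)$ in $(x,y)$ is $\frac\Lambda n\varphi(S_i)\big[(1,-1)^\top(1,-1)+O(|X|+\lambda/n)\big]$. Integrate along the segment from $0$ and take expectations. ∎

**Lemma 5 (Comparison).** *Let $\mu_0,\dots,\mu_{n-1},\mu_*\in\mathcal P$, and let $\bar\mu$ be the average of $\mu_0,\dots,\mu_{n-1}$. Then*
$$\log\frac{G(\mu_0,\dots,\mu_{n-1})}{G(\mu_*)}=\Lambda\Big[\frac{F(\bar\mu)-F(\mu_*)}2+\frac{H(\bar\mu)-H(\mu_*)}n+O\Big(\frac{\sigma\lambda}n\Big)\frac1n\sum_i\|\mu_i-\mu_*\|\Big].$$

*Proof.* Move each slot law linearly from $\mu_*$ to $\mu_i$. The derivative of $G$ along this path is $\sum_i(\mu_i-\mu_*)[\Psi_i]$, because $\mu_i-\mu_*$ annihilates affine functions. Apply Lemma 4, divide by $G$, and integrate. ∎

Comparing with $\mu_*=\mu_{\rm triv}$, for which $G=1$, shows that Corollary 1 follows from Theorem 3.

### 5.2 The Cost of the Exchange

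Let $\operatorname{avg}$ denote the average over $1\le i\le n-1$. Define
$$\bar p=\operatorname{avg}p_i,\qquad\delta=\operatorname{avg}\|p_i-\bar p\|,\qquad L=\frac12\operatorname{avg}\sum_z(\bar p-p_i)\frac{(a-b)^2}{p_i^2}.$$
Clearly $L=O(\delta)$. Let $\mu_i$ be the slot law of $p_i$, and let $\bar\mu=\operatorname{avg}\mu_i$.

We can compute $L$ explicitly. Let $f(z)$ be the fraction of background clients with $p_i(z)=m(z)$, and put $F_0=(K-1)^2/K$. On $A\cup B$ we have $(a-b)^2=(K-1)^2m^2$ and
$$\bar p\operatorname{avg}p_i^{-2}-\operatorname{avg}p_i^{-1}=\frac{(K-1)^2(K+1)}{K^2}\cdot\frac{f(1-f)}m.$$
Hence
$$L=\tfrac12F_0^2(K+1)\sum_{z\in A\cup B}mf(1-f)\ge0.\tag{5}$$

**Lemma 6.** *For small enough $t_0$ and large enough $n$,*
$$\log M\le\log G(\bar\mu,\mu_1,\dots,\mu_{n-1})+\frac\Lambda n\big(L+C\sigma\delta\big).$$

*Proof.* Apply Lemma 2 with $\rho=\bar p$ and $\tau_0=1/(2K)$. Put $s=\tau/(1-\tau)$. Then $p_i^\tau=p_i+s(p_i-\bar p)$ lies between $p_i/2$ and $2p_i$, so Lemma 4 applies. Let $G_\tau=G(\bar p,p_1^\tau,\dots,p_{n-1}^\tau)$.

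The part of $G$ that depends on $q_i$ is $\sum_zq_i\Psi_i(a/q_i-1,b/q_i-1)$. Therefore
$$\frac{dG_\tau}{ds}=\sum_{i\ge1}\sum_z(p_i-\bar p)\big(\Psi_i-U\partial_x\Psi_i-V\partial_y\Psi_i\big),\qquad(U,V)=\frac{(a,b)}{p_i^\tau}.$$
By Lemma 4, the last bracket equals $\frac{\Lambda G_\tau}n\big[-\frac12(U-V)^2+O(\sigma)\big]$. It follows that
$$\zeta(\tau):=\log\frac{G_\tau}{G_0}=\Lambda s\big[(1-\tfrac1n)L+O((\sigma+s)\delta)\big].$$
In particular $|\zeta|\le C\Lambda\tau\delta\le n\tau/4$ when $t_0$ is small. Use $e^\zeta\le1+\zeta+\zeta^2e^{|\zeta|}$ and $\int_0^1n(1-\tau)^{n-1}s\,d\tau=1/(n-1)$. Since $\Lambda/n\le\sigma$, we get
$$\int_0^{\tau_0}n(1-\tau)^{n-1}(e^{\zeta}-1)\,d\tau\le\frac\Lambda n(L+C\sigma\delta).$$

It remains to bound the last term of Lemma 2. On the cone $1/K\le u/v\le K$, both partial derivatives of $\varphi(u,v)-\lambda u+(\lambda-1)v$ are at most $n\Lambda K^\lambda$ in absolute value. Thus changing one background law, or one $q_i$, by $\eta$ changes $M$, or $G$, by at most $2n\Lambda K^\lambda\|\eta\|$. Passing through the constant background $\bar p$ and using (3),
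$$M(a,b;p_1^{\tau_0},\dots,p_{n-1}^{\tau_0})\le G_0+Cn^2\Lambda K^\lambda\delta.$$
For small $t_0$ and large $n$ we have $(1-\tau_0)^nn^3K^\lambda\le\sigma$. As $G_0\ge1$, we conclude that $M\le G_0\big(1+\frac\Lambda n(L+C\sigma\delta)\big)$.

Finally, $G$ is convex in $q_0$ by joint convexity of $\Phi$. Hence $G_0\le\operatorname{avg}_jG(p_j,p_1,\dots,p_{n-1})=G(\bar\mu,\mu_1,\dots,\mu_{n-1})$. ∎

### 5.3 Completing the Proof

Let $\mu_*=\mu_{\rm bin}$ if $K\le2$, and $\mu_*=\mu_{\rm ter}$ if $K>2$. Write each $\mu_i$ as a convex combination of the six vertices, and give $\bar\mu$ the averaged weights. Let $\Gamma$ be the total weight of $\bar\mu$ on vertices other than $\mu_*$.

We first note that $\delta\le C\Gamma$. Whenever the slot of $p_i$ is an atom of $\mu_*$, the value $p_i(z)$ equals a function $\rho_*(z)$ that does not depend on $i$. For $\mu_{\rm bin}$ this function is $a$. For $\mu_{\rm ter}$ it is $\min(a,b)$ on $A\cup B$ and $Ka$ elsewhere. The remaining outputs have average $p_i$-mass at most $\Gamma$, and $\rho_*\le K^2p_i$. So $\delta\le2\operatorname{avg}\|p_i-\rho_*\|\le C\Gamma$.

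Lemmas 5 and 6 now give
$$\frac1\Lambda\log\frac M{G(\mu_*)}\le\frac{F(\bar\mu)-F(\mu_*)}2+\frac{H(\bar\mu)-H(\mu_*)+L}n+C\frac{\sigma\lambda}n\Gamma.\tag{6}$$

**The case $K>2$.** The vertex $\mu_{\rm ter}$ is the unique maximizer of $F$. The right side of (6) is thus at most $(-c+C\lambda/n)\Gamma$, which is nonpositive for small $t_0$.

**The case $K\le2$.** Now $\mu_{\rm rev}$ ties with $\mu_{\rm bin}$ for the largest $F$, and so does $\mu_{\rm ter}$ when $K=2$. Let $\alpha$ be the weight of $\mu_{\rm rev}$. Let $\beta$ be the weight of $\mu_{\rm ter}$ if $K=2$, and $\beta=0$ otherwise. Put $\gamma=\Gamma-\alpha-\beta$ and $r=\alpha+\beta/2$. Then $F(\bar\mu)-F(\mu_*)\le-c\gamma$.

Let $N(s,t)=st/(s+t)$, with $N(0,0)=0$. This function is 1-Lipschitz in each nonnegative argument. Concavity of $f(1-f)$, applied separately on $A$ and $B$ in (5), gives $L\le\hat L(\bar\mu)$, where
$$\hat L(\mu)=\tfrac12F_0^2(K+1)\Big[N\big(\mu(K,1),\tfrac1K\mu(1,1/K)\big)+N\big(\mu(1,K),\tfrac1K\mu(1/K,1)\big)\Big].$$
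Moving the weight $\gamma$ to $\mu_{\rm bin}$ changes $H+\hat L$ by $O(\lambda\gamma)$. The resulting law $\mu$ has
$$c_{xx}=F_0(\alpha+\tfrac34\beta),\qquad c_{yy}=F_0(1-\alpha-\tfrac14\beta),\qquad c_{xy}=\tfrac14F_0\beta,$$
$$\mu[(x-y)^2x]=F_0^2(\alpha+\beta),\qquad\mu[(x-y)^2y]=F_0^2(1-\alpha).$$
Substitution gives
$$H(\mu)-H(\mu_{\rm bin})=F_0^2\Big[r^2-\frac23(\lambda+1)r-\frac\beta8\Big],$$
$$\hat L(\mu)=F_0^2\,\frac{\alpha\alpha'+\frac38\beta(1-\beta)}{1-\beta/4}\le F_0^2\Big[r(1-r)+\frac\beta{12}\Big],$$
where $\alpha'=1-\alpha-\beta$. The last inequality uses $(1-\beta/4)^{-1}\le1+\beta/3\le4/3$, $\alpha\alpha'\le1/4$, and $r(1-r)\ge\alpha\alpha'+\beta(1-\beta)/2$.

The sum of the two expressions is at most $-F_0^2(2\lambda-1)r/3\le-F_0^2\lambda r/3$. Since $\Gamma\le2r+\gamma$, the right side of (6) is at most
$$\Big(-c+C\frac\lambda n\Big)\gamma+\frac\lambda n(-c+C\sigma)\,r.$$
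This is nonpositive for small $t_0$ and large $n$, which proves Theorem 3. ∎

**Dependence on $K$.** Let $K\ge3$. All slots lie in $[1/(2K),2K]^2$, so changing one slot changes $\log\varphi$ by at most an absolute multiple of $K^2\lambda/n$. If $t_0\le K^{-2}$, every constant $C$ used for the case $K>2$ is therefore bounded by a fixed power of $K$. The gap in $F$ is at least $4/15$. The inequality $(1-\tau_0)^nn^3K^\lambda\le\sigma$ holds when $t_0\le1/(4K\ln K)$ and $n$ exceeds a fixed power of $K$. Thus $n\ge K^{c_0}\lambda$ suffices.

## 6 Proof of Theorem 4 – Intermediate Orders

In this section $t_0n\le\lambda\le Tn$, and constants may also depend on $t_0$ and $T$. Changing a bounded number of slots then changes $\varphi$ by a bounded factor. Consequently, if the slots form independent blocks of bounded size, reweighting by $\varphi$ changes the law of each block by a density between $c$ and $C$.

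We use the standard type estimate [CT06, Section 11.1]. For $n$ independent draws from a law $\mu$ on seven points, each possible empirical law $\nu$ has probability between $(n+1)^{-7}e^{-n\mathrm{KL}(\nu\|\mu)}$ and $e^{-n\mathrm{KL}(\nu\|\mu)}$.

Put $\ell(\nu)=\nu[U]/\nu[V]$. A small perturbation $\nu$ of $\mu_{\rm bin}$ satisfies $t_0\log\ell(\nu)>\mathrm{KL}(\nu\|\mu_{\rm bin})$, since the left side is of first order and the right side of second order. Hence
$$G_{\max}:=\max_{\mu\in\mathcal P}G(\mu)\ge e^{cn}.\tag{7}$$

### 6.1 Reduction to a Constant Background

**Lemma 7.** *For large $n$, every instance satisfies $M\le G_{\max}$.*

*Proof.* We may assume $M\ge G_{\max}$. Let $\delta$ now be the average of $\|p_i-p_j\|$ over all $1\le i,j\le n-1$. Choose a background law $\rho$ with $\operatorname{avg}\|p_i-\rho\|\le\delta$. Split the background into pairs, with at most one client left over, so that
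$$\sum_{\text{pairs }\{i,j\}}\|p_i-p_j\|\ge cn\delta.$$
A random pairing achieves this in expectation.

Let $\pi$ be the law of the background reports after each pair is independently put in random order. The pairs, the leftover client and slot $0$ form independent blocks. Put $G^\pi=\mathbb E\varphi(\bar U,\bar V)$, with the slots of Lemma 3.

*Step 1: the exchange costs $O(\delta)$.* The conditional law $\pi_i(\cdot\mid z)$ is a mixture of the laws $p_l$ in the block of $i$. Summing over that block, put $e_i(z)=\sum_l|p_l(z)/\rho(z)-1|$, and let
$$D=\frac1n\sum_{i\ge1}\big(e_i(z_i)+e_i(z_0)\big)\le C.$$
All $Z_i$ lie in $[n/K,nK]$, and $Z_0=n(1+O(D))$. Replacing $z_i$ affects only the terms of $Z$ in its own block, so $\sum_i|Z_i-Z_0|\le CnD$. Hence
$$\Big(\sum_i\frac{U_i}{Z_i},\sum_i\frac{V_i}{Z_i}\Big)=\frac n{Z_0}\big((\bar U,\bar V)+O(D/n)\big).$$
The integrand of Lemma 3 is therefore at most $(1+CD)\varphi(\bar U,\bar V)$. Each term of $D$ depends on one block, so its reweighted mean is within a constant factor of its ordinary mean. This gives
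$$M\le(1+C\delta)\,G^\pi.\tag{8}$$

*Step 2: the pairing gains $cn\delta$.* Suppose the block $\{i,j\}$ has reports $z,z'$. Its contribution to $\sum U$ is
$$\frac{a(z)(p_i+p_j)(z')+a(z')(p_i+p_j)(z)}{p_i(z)p_j(z')+p_j(z)p_i(z')}.$$
This is the conditional expectation of the contribution of two independent slots from $p_i$ and $p_j$, given the unordered pair of reports. The same holds for $V$.

Replace the pairs by independent slots, one pair at a time. By Jensen's inequality, each replacement increases $\mathbb E\varphi$. By (7) and (8), all the intermediate values are at least $ce^{cn}$.

This lower bound has two consequences. First, $m(A)=m(B)\ge c$. Indeed, if $k$ independent slots have $U\ne V$, then $\varphi(\bar U,\bar V)\le Ke^{Ck}$. So the final value is at most $K(1+Cm(A))^n$.

Second, consider one replacement. Let $S=(u,v)$ be the average of all slots, with the current pair reset to its mean, and put $\ell=u/v$. Under reweighting by $\varphi(S)$,
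$$\Pr[\,1+c\le\ell\le K-c\,]\ge c.\tag{9}$$
For the lower endpoint, the event $\ell\le1+c'$ has weight at most $K(1+c')^{Tn}$. This is $o(\mathbb E\varphi(S))$ for small $c'$. For the upper endpoint, every block contributes a nonnegative amount to $Kv-u$, with mean at least $(K-1)/n$. The bounded variable $Kv-u$ therefore has reweighted mean at least $c$. This proves (9).

Fix $S$ in the event (9), and put $g=(a-\ell b)(1/p_i-1/p_j)$. Swapping the reports $z,z'$ changes the pair's contribution to $\sum(U-\ell V)$ by $g(z)-g(z')$, up to sign. The function $g$ vanishes outside $E=\{p_i\ne p_j\}$. On $E$, the quantity $|g|/(1-1/K)$ equals

- $\ell K-1$ on $B$;
- $K-\ell$ on $A$;
- $\ell-1$ or $K(\ell-1)$ elsewhere.

All these values are at least $c$, and the value on $B$ exceeds the others by at least $c$. Thus $|g(z)-g(z')|\ge c$ if $z\in E\cap B$ and $z'\in A$, and also if $z\in E\setminus B$ and $z'\in B$. These cases together have probability at least $c\,m(E)\ge c\|p_i-p_j\|$.

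In these cases both orders of the pair have conditional probability at least $c$. Along the segment joining the two resulting averages, the second derivative of $\varphi$ is at least
$$c\,\frac{\lambda(\lambda-1)}{n^2}\,\varphi(S)\big(g(z)-g(z')+O(1/n)\big)^2\ge c\,\varphi(S).$$
So the Jensen gap is at least $c\,\varphi(S)$ there, and it is nonnegative everywhere else. The replacement therefore multiplies $\mathbb E\varphi$ by at least $1+c\|p_i-p_j\|$. Writing $\mu_0$ for the slot law of $\rho$, we obtain
$$G^\pi\le e^{-cn\delta}\,G(\mu_0,\dots,\mu_{n-1}).\tag{10}$$

*Step 3: averaging the slot laws costs $O(\delta)$.* Replace two slot laws $\mu_i,\mu_j\in\mathcal P$ by their mean, and put $\eta=\mu_i-\mu_j$. The change in $G$ is
$$\frac14\,\mathbb E\iint\varphi\Big(S+\frac{\xi+\xi'}n\Big)\,d\eta(\xi)\,d\eta(\xi'),$$
where $\xi,\xi'$ are the centered slot values and $S$ has both slots reset. With $\kappa=\nabla\log\varphi(S)/n$, the integrand is $\varphi(S)e^{\kappa\cdot\xi}e^{\kappa\cdot\xi'}(1+O(1/n))$. Its main term integrates to a square. So $\log G$ decreases by at most $C|\eta|^2/n$, where $|\cdot|$ is the Euclidean norm.

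Let $\bar\mu$ be the average of all $n$ slot laws. The same replacement decreases $\sum_l|\mu_l-\bar\mu|^2$ by $|\eta|^2/2$. For large $C'$, the function $\log G-\frac{C'}n\sum_l|\mu_l-\bar\mu|^2$, restricted to tuples with average $\bar\mu$, can thus be maximal only at the constant tuple. Since $|\mu_i-\mu_j|\le C\|p_i-p_j\|$, it follows that
$$G(\mu_0,\dots,\mu_{n-1})\le e^{C\delta}\,G(\bar\mu).\tag{11}$$

Combining (8), (10) and (11) gives $M\le e^{(C-cn)\delta}G(\bar\mu)\le G_{\max}$ for large $n$. ∎

### 6.2 The Worst Constant Background

Call a vertex *excluded* if it is neither $\mu_{\rm bin}$ nor $\mu_{\rm ter}$. When $K\le2$, call $\mu_{\rm ter}$ excluded as well.

**Lemma 8.** *Let $1<\ell<K$, $s>0$ and $\psi=e^{s(U-\ell V)}$. Suppose $\mu[\psi]<1$ for all $\mu\in\mathcal P$. Then $\mu_v[\psi]<\mu_{\rm bin}[\psi]$ for every excluded vertex $\mu_v$.*

*Proof.* Under $\mu_{\rm bin}$, the variable $U-\ell V$ takes the two values $1-\ell K$ and $1-\ell/K$. Under $\mu_{\rm anti}$, $\mu_{\rm diag}$ and $\mu_{\rm triv}$ it has the same mean, stays in the interval between these values, and takes an interior value. Strict convexity settles these three vertices.

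Put $p=\psi(1,1/K)>1$ and $q=\psi(1/K,1)<1$. Then $\psi(K,1)=p^K$, $\psi(1,K)=q^K$, and $\psi(1/K,1/K)=(pq)^{1/(K+1)}=:r$.

For $\mu_{\rm rev}$ we must show $p^K-Kp<q^K-Kq$, given that $p^K+Kq<K+1$. The right side of the desired inequality is strictly decreasing in $q\in(0,1)$. So it suffices to prove $Kp+q^K\ge K+1$ on the curve $p^K+Kq=K+1$. On this curve $pq\le1$ by the weighted AM–GM inequality. The derivative of $Kp+q^K$ with respect to $q$ is then $K(q^{K-1}-p^{1-K})\le0$. At $q=1$ its value is $K+1$, as required.

Finally, let $K\le2$ and put $g=\mu_{\rm bin}[\psi]=(Kp+q^K)/(K+1)<1$. The inequality $\mu_{\rm ter}[\psi]<g$ is equivalent to
$$p^K-Kp+Kr-g<0.$$
For fixed $p$, the derivative of the left side with respect to $q^K$ is $(r/q^K-1)/(K+1)>0$. So it suffices to prove the weak inequality when $g=1$. Write $p=1+x$, so that $q^K=1-Kx$. The function $(1+x)^K(1-Kx)$ has derivative $-K(K+1)x(1+x)^{K-1}$. Hence
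$$r^{K(K+1)}=(1+x)^K(1-Kx)\le1-\tfrac12K(K+1)x^2,$$
and Bernoulli's inequality gives $r\le1-x^2/2$. Since $K\le2$, we also have $p^K-Kp\le1-K+\frac12K(K-1)x^2$. The left side is thus at most $\frac12K(K-2)x^2\le0$. ∎

*Proof of Theorem 4.* By Lemma 7, it suffices to show that for large $n$ no maximizer of $G$ over $\mathcal P$ puts weight on an excluded vertex. Suppose otherwise. Then along a sequence with $n\to\infty$ and $\lambda/n\to t\in[t_0,T]$, there are maximizers $\mu^{(n)}$ with positive weight on a fixed excluded vertex $\mu_v$.

For $\mu\in\mathcal P$ and a law $\nu$ on the seven points, put
$$J(\mu,\nu)=t\log\ell(\nu)-\mathrm{KL}(\nu\|\mu).$$
This function is upper semicontinuous on a compact set. Its maximum $J^*$ is positive, and its set $\mathcal S$ of maximizers is compact.

Take $(\mu,\nu)\in\mathcal S$, and put $\ell=\ell(\nu)>1$. The law $\nu$ has the same support as $\mu$, because entropy has infinite slope at the boundary. Since $\mu[KV-U]>0$, this implies $\ell<K$. Stationarity in $\nu$ gives
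$$\nu=\frac{\psi\mu}{\mu[\psi]},\qquad\log\psi=t\Big(\frac U{\nu[U]}-\frac V{\nu[V]}\Big)=\frac t{\nu[U]}(U-\ell V).$$
As $\nu[\log\psi]=0$ and $\nu\ne\mu$, we have $\mu[\psi]=e^{-\mathrm{KL}(\nu\|\mu)}<1$.

For any $\mu'\in\mathcal P$, put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu'$ and $\nu_\varepsilon=\psi\mu_\varepsilon/\mu_\varepsilon[\psi]$. Then
$$J(\mu_\varepsilon,\nu_\varepsilon)=t\log\ell(\nu_\varepsilon)-\nu_\varepsilon[\log\psi]+\log\mu_\varepsilon[\psi].$$
The derivatives of the first two terms cancel at $\varepsilon=0$. Maximality therefore gives $\mu'[\psi]\le\mu[\psi]<1$. By Lemma 8 and compactness, $(\mu_{\rm bin}-\mu_v)[\psi]$ is bounded below by a positive constant on $\mathcal S$.

Now draw $n-1$ slots from $\mu^{(n)}$, with empirical law $\hat\nu$. Let $S$ be the average after adding one slot equal to $(1,1)$. The type estimate gives
$$\mathbb E\varphi(S)\ge c\,G_{\max}\ge e^{nJ^*-o(n)}.$$
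It also shows that each value of $\hat\nu$ contributes at most $e^{(n-1)J(\mu^{(n)},\hat\nu)+o(n)}$ to this expectation. So, under reweighting by $\varphi(S)$, the distance from $(\mu^{(n)},\hat\nu)$ to $\mathcal S$ tends to zero in probability.

The derivative of $G$ at $\mu^{(n)}$ in the direction $\mu_{\rm bin}-\mu_v$ is
$$n\,\mathbb E\int\varphi\Big(S+\frac{(U-1,V-1)}n\Big)\,d(\mu_{\rm bin}-\mu_v).$$
The integrand is always $O(\varphi(S))$. Near a point of $\mathcal S$ it equals $\varphi(S)\big(\psi(U,V)/\psi(1,1)+o(1)\big)$. The derivative is therefore positive for large $n$. Moving weight from $\mu_v$ to $\mu_{\rm bin}$ increases $G$, a contradiction. ∎

## 7 Proof of Theorem 5 – High Orders

Put $t=(\lambda-1)/n$ and $\xi=K/(K+1)$. We choose a small $\eta>0$, then $T$, then $n_0$. The constants $c,C$ do not depend on these choices.

Apply Lemma 3 with $\pi=\prod_ip_i$ and $\rho=a$. The slots are independent with laws $\mu_i\in\mathcal P$, and
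$$U_0=1,\qquad Z_0=\sum_iU_i,\qquad Z_i=Z_0-U_i+\frac{a(z_0)}{p_i(z_0)}\quad(i\ge1).$$
Put $u=\sum_iU_i/Z_i$ and $e=\sum_i(KV_i-U_i)/Z_i\ge0$. Then
$$M\le K^{\lambda-1}\,\mathbb EW,\qquad W=u\,(1+e/u)^{1-\lambda}.$$
Let $f(k)=(1+(K^2-1)k/n)^{1-\lambda}$. We have $G(\mu_{\rm bin})=K^{\lambda-1}W_*$, where $W_*=\mathbb Ef(\mathrm{Bin}(n,1-\xi))\ge\xi^n$. We must show that $\mathbb EW\le W_*$.

Call a slot *irregular* if it is not an atom of $\mu_{\rm bin}$. We use the following counts:

- $k$ is the number of slots equal to $(1,K)$;
- $j$ is the number of irregular slots;
- $j'$ is the number of irregular slots different from $(K,1)$;
- $\chi$ is the indicator that $p_i(z_0)\ne a(z_0)$ for some $i$.

Thus $k+j'$ counts the slots with $U\ne KV$.

Put $d_i=\xi-\Pr[U_i=KV_i]$ and $\Delta=\sum_id_i$. Among the six vertices, only $\mu_{\rm bin}$ gives the event $U=KV$ probability $\xi$, and the others give it less. No vertex gives $(1,K)$ more mass than $1-\xi$. Hence
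$$d_i\ge0,\qquad\Pr[\text{slot }i\text{ is irregular}]\le Cd_i,\qquad\mu_i(1,K)\le1-\xi.$$
A union bound, using $a\le Kp_i$, also gives $\mathbb E\chi\le C\Delta$.

**A pointwise bound.** We have $Z_i=n+O(j+\chi)$ and $u=1+O((j+\chi)/n)$. Also $cn\le uZ_i\le Cn$ and $1+e/u\le K^2$.

The $k$ slots equal to $(1,K)$ contribute at least $(K^2-1)\frac kn\big(1-C\frac{j+\chi}n\big)$ to $e/u$. Every slot with $U\ne KV$ contributes at least $c/n$. On $[0,K^2-1]$, the slope of $\log(1+x)$ lies between $K^{-2}$ and $1$. It follows that
$$W\le f(k)\exp\Big(C\,\frac{1+tk}n(j+\chi)-ctj'\Big)\qquad\text{and}\qquad W\le Ce^{-ct(k+j')}.$$
Take $n\ge1/\eta$. Use the first bound when $tk\le\eta n$ or $j+\chi=0$, and the second otherwise. This yields
$$W\le(1+C\eta\chi)\,W_1+Ce^{-c\eta n}(j+\chi)\,\omega^{k+j'},\tag{12}$$
where $W_1=f(k)e^{C\eta j-ctj'}$ and $\omega=e^{-ct/2}$.

**The first term.** Expand $\mathbb EW_1$ according to the set $I$ of slots equal to $(1,K)$. A slot outside $I$ contributes a factor of at most
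$$\xi-d_i+C(\eta+e^{-ct})\,d_i\le\xi-d_i/2,$$
when $\eta$ is small and $T$ is large. Thus
$$\mathbb EW_1\le\sum_If(|I|)(1-\xi)^{|I|}\xi^{n-|I|}\prod_{i\notin I}\Big(1-\frac{d_i}{2\xi}\Big).$$
The weights preceding the product sum to $W_*$. Normalize them to a law on sets. Since $f$ is decreasing, each index lies outside $I$ with conditional probability at least $\xi$, given the other indices. Removing the factors one at a time gives
$$\mathbb EW_1\le W_*\prod_i(1-d_i/2)\le W_*e^{-\Delta/2}.$$

Let $W_1'$ be the version of $W_1$ that ignores slot $0$. It is independent of $\chi$, and $W_1\le CW_1'$. Applying the last bound with $\mu_0$ replaced by $\mu_{\rm bin}$ shows that $\xi\,\mathbb EW_1'\le W_*e^{-(\Delta-d_0)/2}$. Therefore $\mathbb E[\chi W_1]\le C\Delta W_*e^{-\Delta/2}$.

**The second term.** Each slot contributes to $\mathbb E\omega^{k+j'}$ a factor of at most $\xi-d_i+\omega\le\xi e^{2\omega-d_i}$. The variable $j+\chi$ is a sum of indicators, each depending on a single report, with total expectation at most $C\Delta$. Hence
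$$\mathbb E\big[(j+\chi)\omega^{k+j'}\big]\le C\Delta\,\xi^ne^{2n\omega-\Delta}.$$
Choose $T$ so large that $2\omega\le c\eta/2$, with $c$ as in the factor $e^{-c\eta n}$ of (12). Then
$$\mathbb EW\le W_*e^{-\Delta/2}\big(1+C\eta\Delta+Ce^{-c\eta n/2}\Delta\big)\le W_*e^{-\Delta/2}(1+\Delta/2)\le W_*$$
for small $\eta$ and large $n$. This proves Theorem 5. ∎

**Dependence on $K$.** For $K\ge3$, every $C$ and $1/c$ in this section is bounded by a fixed power of $K$. The same is then true of the required $1/\eta$, $T$ and $n_0$. This completes the proof of Theorem 2.

## 8 Conclusion

For each $\epsilon_0$ and all sufficiently large $n$, the whole RDP curve of the shuffle model is attained within a one-parameter family of randomizers with three inputs and four outputs. In this range it closes the gap left in [GDD+21], and no bound depending only on $(n,\epsilon_0,\lambda)$ can be smaller.

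Two questions remain. The proof of Theorem 4 uses compactness, so it gives no numerical value for $n_0$, and we do not know whether Theorem 1 holds for every $n$. Also, for $\epsilon_0>\ln2$, we have not decided whether a proper mixture $0<\theta<1$ is ever needed in the window $t_0n<\lambda<Tn$.
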